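\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rec}{\mathit{rec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{Exponential Recurrence of Linear Control Systems:\\ Entropy and Minimal Bit Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sibai and Mallada gave an algorithm that brings a control system within distance $O(e^{-\alpha t})$ of a target once in every time window of length about $\tau$. It sends $n(L+\alpha)/\ln 2$ bits per unit of time, where $n$ is the dimension and $L$ a Lipschitz constant. We determine the minimal bit rate for this task for controllable linear systems with bounded inputs, when the target is the origin, the initial states fill a small ball around it, and either the spectrum is real or $\tau$ is small. The answer is the rate of exponential stabilization minus the value of a finite linear program over invariant subspaces. Unlike the classical minimal rates, it depends on the input matrix. For a chain of $n$ integrators it is
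\[
\Big(n-\frac{n}{\lfloor (n+1)^2/4\rfloor}\Big)\frac{\alpha}{\ln 2}.
\]
The lower bound is a multilinear Kakeya estimate, and the matching algorithm replaces part of the communication by an open-loop search. With nonreal eigenvalues, a long deadline can lower the rate further. For other targets there may be no saving: in each dimension $n\geq3$, the minimal rate can be arbitrarily close to $n(L+\alpha)/\ln 2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Entropy enters control theory through a counting argument. A controller that has received $b$ bits can produce at most $2^b$ control signals, so the number of signals that a task requires limits the channels over which it can be performed. This is the idea behind feedback entropy~\cite{NEMM}, invariance entropy~\cite{CK}, and stabilization entropy~\cite{Col}.

For controllable linear systems $\dot x=Ax+Bu$, the resulting minimal rates are spectral. Stabilization at an exponential rate $\alpha$, for instance, costs $\sum_i\max\{0,\re\lambda_i+\alpha\}/\ln 2$ bits per unit of time, where the $\lambda_i$ are the eigenvalues of $A$~\cite{Col}. The matrix $B$ plays no role.

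Sibai and Mallada~\cite{SM} brought recurrence into this theory. They ask only that the state visit a set $Q$ once in every time window of length $\tau$. Their algorithm achieves this up to an error of order $e^{-\alpha t}$, a guarantee that we call \emph{exponential recurrence}, and its bit rate is $n(L+\alpha)/\ln 2$. The same expression is an upper bound for exponential stabilization~\cite{CH} and for exponential state estimation~\cite{LM}, which require accuracy at all times. The lower bound in~\cite{SM} does not involve $\alpha$. This leaves open how much of the term $n\alpha$ must be paid when accuracy is required only once per window.

In this work, we answer this question for controllable linear systems whose target is the origin and whose initial set has positive volume and can be steered to the origin within time $\tau$. If the spectrum of $A$ is real, or if $\tau$ is small, the minimal bit rate is
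\[
\frac1{\ln2}\Big(\sum_i\max\{0,\re\lambda_i+\alpha\}-\sigma\Big),
\]
where $\sigma=\sigma(A,B,\alpha)$ is the value of a finite linear program (Theorem~\ref{thm:main}). When no eigenvalue has negative real part,
\[
\frac{n\,\alpha}{\lfloor (n+1)^2/4\rfloor}\;\leq\;\sigma\;\leq\;\alpha ,
\]
with equality on the left for every single-input system and on the right for every fully actuated one. Two examples show that the hypotheses matter. For an oscillating system, a long deadline gives a strictly smaller rate than the formula (Example~\ref{ex:resonance}). For a suitable recurrent target in dimension $n\geq3$, recurrence saves nothing, and the minimal rate is as close as we wish to $n(L+\alpha)/\ln2$ (Theorem~\ref{thm:worst}).

The saving arises because the controller need not know when the visit occurs. It can move its whole uncertainty set across the target. Here is an informal count for a chain of $n$ integrators and accuracy $\rho$. A ball of radius $g\rho$ has about $g^{n-j}$ slices of thickness $\rho$ parallel to the $j$ coordinates nearest the input. Passing from one slice to the next takes time $\rho^{1/(j+1)}$. A search in bounded time therefore needs $g\lesssim\rho^{-1/((j+1)(n-j))}$ for every $j$, and the tightest constraint comes from the middle of the chain. The main difficulty is to rule out better uncertainty sets, which may be curved or fractal. One window cannot do so, since a tube around any trajectory can be searched once. The obstruction is that the same set must be searched in several windows, along different directions.

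\medskip
\emph{Related Work:} The task comes from~\cite[Section~8]{SM}. The journal version~\cite{SM2} adds finite-alphabet controllers. We know of no earlier lower bound for this task that grows with $\alpha$. The algorithm of~\cite{SM} is analyzed under a returnability hypothesis (its Assumption~2), which requires, among other things, that all states in a prescribed neighborhood of $Q$ reach $Q$ without increasing their distance to it. We use controllability instead, and do not claim that our systems satisfy that hypothesis. Our quantizer is of the standard kind used in~\cite{LM,SM}. Bits can also be saved by encoding information in transmission times~\cite{KTCF}; here those times are fixed in advance. Our search rests on the short-time scaling of reachable sets~\cite{Sei}, as do traveling salesperson tours for the double integrator~\cite{SBF}.

The lower bound adapts the multiscale proof of multilinear Kakeya inequalities by Guth~\cite{Guth}, which was extended to Brascamp--Lieb data~\cite{BCCT} in~\cite{BBFL} and by Maldague~\cite{Mal}. We need a variant in which the admissible subspaces change with the scale. We prove it in full, in the language of Shannon entropy, following the viewpoint of~\cite{CC,HS}. Zero counting is used to verify Brascamp--Lieb conditions along the moment curve in~\cite{BDG}, and our use of extremal subspaces is of Harder--Narasimhan type~\cite{HN}.

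\medskip
\emph{Organization of the Paper:} Sections~\ref{sec:prelim} and~\ref{sec:defs} set up the systems, the task, and the quantity $\sigma$. Section~\ref{sec:trans} contains two lemmas about subspaces, from which Section~\ref{sec:lower} derives the lower bound. Section~\ref{sec:alg} gives the matching algorithm. Section~\ref{sec:rates} states the minimal rate and evaluates it, Section~\ref{sec:worst} constructs the target with no saving, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\emph{Notation:} The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean, $\log$ has base $2$, and $a^+=\max\{a,0\}$. The floor of a vector is taken coordinatewise. For a subspace $N$, we write $\pi_N$ for the orthogonal projection with kernel $N$. A subspace is \emph{invariant} if $A$ maps it into itself. Shannon entropy $H$ and mutual information $I$ use natural logarithms. The letter $C$ denotes positive constants that may change from line to line.

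\subsection{System description}

We study the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in U,
\end{equation}
with piecewise continuous controls, and denote its trajectories by $\xi(x,u,\cdot)$. Throughout, $(A,B)$ is controllable, and $U\subset\R^m$ is compact and contains a ball $U_0$ of positive radius centered at $0$. In any fixed time, one can then steer $x$ to $x'$ with a control of size $O(\|x\|+\|x'\|)$, which is admissible when $x$ and $x'$ are small. Put
\[
V_0=\{0\},\qquad V_j=\operatorname{im}\,[B,AB,\dots,A^{j-1}B],
\]
and let $k$ be the least index with $V_k=\R^n$. The following scaling is classical; compare~\cite{Sei}.

\begin{lemma}[Short-time reachability]\label{lem:reach}
There are $c_0,\delta_0>0$ such that, if $0<\delta\leq\delta_0$, $1\leq j\leq k$, $v\in V_j$, and $\|v\|\leq c_0\delta^j$, then $v=\xi(0,u,\delta)$ for a control $u$ with values in $U_0$.
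\end{lemma}

\begin{proof}
Let $P_i$ be the orthogonal projection onto $V_i\cap V_{i-1}^\perp$, and let $E_\delta=\sum_{i=1}^k\delta^{-i}P_i$. For an $\R^m$-valued polynomial $g$ of degree less than $k$, take $u(t)=g(1-t/\delta)$. Since $P_iA^lB=0$ for $l<i-1$,
\[
E_\delta\,\xi(0,u,\delta)=\int_0^1\delta E_\delta e^{A\delta r}Bg(r)\,dr
\;\longrightarrow\;\sum_{i=1}^kP_iA^{i-1}B\int_0^1\frac{r^{i-1}}{(i-1)!}\,g(r)\,dr
\]
as $\delta\to0$. The limit is a surjective linear function of $g$, because the $k$ moments can be prescribed freely and $P_iA^{i-1}B$ has the same image as $P_i$. For small $\delta$, the maps on the left therefore have uniformly bounded right inverses. Finally, $\|E_\delta v\|\leq\delta^{-j}\|v\|$ for $v\in V_j$ and $\delta\leq1$.
\end{proof}

\subsection{Stabilization entropy}

Fix $\alpha>0$. List the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ with multiplicity, in order of decreasing real part, and set
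\[
\mu_i=(\re\lambda_i+\alpha)^+,\qquad \Sigma=\mu_1+\dots+\mu_n .
\]
Our benchmark $\Sigma/\ln2$ is the entropy of stabilization at rate $\alpha$~\cite{Col}. For $\theta\in\R$, let $X_\theta$ be the sum of the real generalized eigenspaces of the eigenvalues with $\re\lambda+\alpha>\theta$. These invariant subspaces decrease with $\theta$, only finitely many of them are distinct, and $X_\theta=\{0\}$ for $\theta\geq\mu_1$.

\section{Exponential Recurrence Entropy}\label{sec:defs}

This section defines the task, its two measures of cost, and the quantity that will determine both.

\subsection{Spanning sets, entropy, and bit rates}

Fix $\eps,\alpha,\tau>0$, a compact target $Q$, and a compact set $K$ of initial states.

\begin{definition}[Exponentially recurrent trajectories]\label{def:exp}
A trajectory $\xi(x,u,\cdot)$ is \emph{exponentially recurrent up to time $T$} if every window $[t,t+\tau]\subseteq[0,T]$ contains a time $t'$ with
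\[
\dist(\xi(x,u,t'),Q)\leq\eps e^{-\alpha t}.
\]
It is \emph{exponentially recurrent} if this holds for every $T$.
\end{definition}

The algorithm of~\cite{SM} guarantees, after time $i\tau$, visits within distance $2\eps e^{-i\alpha\tau}$ of $Q$ with a deadline of at most $\tau+c^*\eps$, for a constant $c^*$. It thus achieves Definition~\ref{def:exp} with $2\eps e^{\alpha\tau}$ and $\tau+c^*\eps$ in place of $\eps$ and $\tau$. Conversely, Definition~\ref{def:exp} implies that guarantee.

A set of controls is \emph{$T$-spanning} if, for each $x\in K$, one of them makes the trajectory from $x$ exponentially recurrent up to time $T$. Let $r_\rec(T)$ be the least cardinality of such a set. The \emph{exponential recurrence entropy} is
\[
h_\rec=\limsup_{T\to\infty}\frac1T\log r_\rec(T).
\]

An \emph{algorithm} consists of a sensor and a controller. The sensor observes the state and sends bit strings whose times and lengths are fixed in advance, finitely many in each bounded interval. The control on $[0,T]$ depends only on the $\#\mathrm{bits}(T)$ bits sent up to time $T$. Let $b_\rec$ be the infimum of the average bit rate $\limsup_{T\to\infty}\#\mathrm{bits}(T)/T$ over the algorithms that make every trajectory from $K$ exponentially recurrent. The controls that such an algorithm can produce on $[0,T]$ form a $T$-spanning set. Hence, as in~\cite[Section~7]{SM},
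\begin{equation}\label{eq:hb}
h_\rec\leq b_\rec .
\end{equation}

Except in Section~\ref{sec:worst}, we work in the following setting. Any sufficiently small ball around the origin is an admissible $K$.

\begin{assumption}\label{ass}
The target is $Q=\{0\}$, the set $K$ has positive volume, and every state in $K$ can be steered to $0$ within time $\tau$.
\end{assumption}

\subsection{The search exponent}

For a subspace $W$ and $0\leq j<k$, let
\[
d_j(W)=\dim\pi_{V_j}W=\dim(W+V_j)-\dim V_j .
\]
In particular, $d_0(W)=\dim W$. A linear map sends $W+W'$ onto the sum of the images, and $W\cap W'$ into their intersection. Therefore
\begin{equation}\label{eq:submod}
d_j(W+W')+d_j(W\cap W')\leq d_j(W)+d_j(W').
\end{equation}

\begin{definition}[Search exponent]\label{def:sigma}
A \emph{profile} is a step function $\theta\mapsto W_\theta$ on $(0,\infty)$, with finitely many steps, whose values are invariant subspaces $W_\theta\subseteq X_\theta$. The \emph{search exponent} is
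\begin{equation}\label{eq:primal}
\sigma=\max\Big\{\int_0^\infty\dim W_\theta\,d\theta\;:\;\int_0^\infty d_j(W_\theta)\,d\theta\leq\frac{\alpha}{j+1}\ \text{ for }0\leq j<k\Big\},
\end{equation}
where the maximum is over all profiles.
\end{definition}

One should think of $W_\theta$ as the directions in which the controller's uncertainty at time $t$ exceeds the required accuracy by a factor of at least $e^{\theta t}$.

Problem~\eqref{eq:primal} is a finite linear program. Indeed, split $(0,\mu_1)$ into the intervals on which $X_\theta$ is constant. In each interval, all that matters is the length allotted to each of the finitely many possible vectors $(d_0(W),\dots,d_{k-1}(W))$. The program is feasible and bounded. By linear programming duality, there are multipliers $p_0,\dots,p_{k-1}\geq0$ such that
\begin{equation}\label{eq:dual}
\sigma=\alpha\sum_{j=0}^{k-1}\frac{p_j}{j+1}+\int_0^\infty\Phi(X_\theta)\,d\theta,
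\end{equation}
where
\[
\phi(W)=\dim W-\sum_jp_jd_j(W),\qquad
\Phi(X)=\max\{\phi(W):W\subseteq X\text{ invariant}\}.
\]
We fix such multipliers. Note that $0\leq\Phi\leq n$ and that $\Phi(X_\theta)$ is nonincreasing in $\theta$.

\section{Transversality Lemmas}\label{sec:trans}

The definition of $\Phi$ involves only invariant subspaces. Our first lemma shows that no other subspace does better on average once it is transported by the flow.

\begin{lemma}[Averaging along the flow]\label{lem:avg}
There are an integer $M\geq1$ and $\ell\in(0,\infty]$, with $\ell=\infty$ if the spectrum of $A$ is real, such that
\[
\frac1M\sum_{i=1}^M\phi(e^{-As_i}W)\leq\Phi(X)
\]
for all distinct $s_1,\dots,s_M\in[0,\ell)$, every invariant $X$, and every subspace $W\subseteq X$.
\end{lemma}

\begin{proof}
\emph{Exceptional times.} If the columns of $G$ form a basis of $W$, then $d_j(e^{-As}W)$ is the rank of $\pi_{V_j}e^{-As}G$. Each minor of this matrix is a linear combination of entries of an exterior power of $e^{-As}$. By the Cayley--Hamilton theorem, all these minors solve a single scalar linear differential equation with constant coefficients that depends only on $A$. Let $n_0$ be its order. Its characteristic roots are sums of eigenvalues of $-A$.

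We choose $\ell$ so that each nonzero solution $f$ has fewer than $n_0$ zeros in $[0,\ell)$. If the roots are real, repeated use of Rolle's theorem allows $\ell=\infty$. In general, if $f$ has $n_0$ zeros in $[0,\ell]$, then each $f^{(i)}$ with $i<n_0$ has a zero there, so $\sup|f^{(i)}|\leq\ell\sup|f^{(i+1)}|$ on this interval. For small $\ell$, the differential equation then forces $f=0$.

Let $\bar\phi(W)=\min_{s\in\R}\phi(e^{-As}W)$. For each $j$, consider a largest minor that does not vanish identically. We see that $\phi(e^{-As}W)=\bar\phi(W)$ outside a discrete set of times, at most $kn_0$ of which lie in $[0,\ell)$.

\emph{Maximizers.} By~\eqref{eq:submod}, $\phi$ is supermodular:
\[
\phi(W)+\phi(W')\leq\phi(W+W')+\phi(W\cap W').
\]
So is $\bar\phi$, by evaluation at a time that is exceptional for none of the four subspaces. Moreover, $\bar\phi$ is unchanged by the flow, $\bar\phi\leq\phi$, and $\bar\phi=\phi$ on invariant subspaces. Let $\Psi$ be the maximum of $\bar\phi$ over all subspaces of $X$. The family of maximizers is then closed under sums, intersections, and the flow. For a maximizer $W$, the invariant subspace $\widehat W=\sum_se^{As}W$ is a finite sum of maximizers. Hence $\Psi=\Phi(X)$.

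We claim that $\phi(W)=\Psi$ for every maximizer $W$, and argue by induction on $\dim W$. The claim is clear if $W$ is invariant. Otherwise, write $\widehat W$ as a sum of as few subspaces $e^{As}W$ as possible. After applying the flow, we may assume that one summand is $W$. Let $Y$ be the sum of the others. Then $Y$ is a maximizer and $W\not\subseteq Y$, so $W\cap Y$ is a maximizer of smaller dimension than $W$. Thus
\[
\Psi\leq\phi(W)\leq\phi(\widehat W)+\phi(W\cap Y)-\phi(Y)\leq\Psi+\Psi-\bar\phi(Y)=\Psi .
\]

\emph{Conclusion.} If $W$ is a maximizer, then so is each $e^{-As_i}W$, and every term of the average equals $\Psi$. Otherwise $\bar\phi(W)\leq\Psi-\gamma$, where $\gamma>0$ is a lower bound for the gaps between the finitely many values of $\phi$. All but at most $kn_0$ terms then equal $\bar\phi(W)$, and the rest are at most $n\leq\Psi+n$. It suffices to choose $M$ with $(M-kn_0)\gamma\geq kn_0n$.
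\end{proof}

The second lemma is an entropy form, with a small loss, of the regularized Brascamp--Lieb inequality~\cite[Theorem~1]{Mal}. We include a proof of the version that we use.

\begin{lemma}[One scale]\label{lem:one}
Let $X,N_1,\dots,N_r$ be subspaces of $\R^n$, let $q_1,\dots,q_r\geq0$, and suppose that
\[
\dim W-\sum_\nu q_\nu\dim\pi_{N_\nu}W\leq\Psi\qquad\text{for every subspace }W\subseteq X .
\]
For each $\eta>0$, the following holds for all sufficiently large $R$. If a random vector $Z$ takes its values in a finite set of diameter at most $\sqrt n\,R$ that lies within distance $2\sqrt n$ of $X$, then
\[
H(\lfloor Z\rfloor)\leq\sum_\nu q_\nu H(\lfloor\pi_{N_\nu}Z\rfloor)+(\Psi+\eta)\ln R .
\]
\end{lemma}

\begin{proof}
Suppose that there is a sequence of counterexamples with $R\to\infty$. Write $Z_N=\lfloor\pi_NZ\rfloor$. Let $\mathcal L$ be the countable family generated by $\{0\},X,N_1,\dots,N_r$ under sums and intersections. Along a subsequence, $g(N)=\lim H(Z_N)/\ln R$ exists for every $N\in\mathcal L$. We have $g\geq0$ and $g(X)=0$, and
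\begin{align}
0\leq g(N)-g(N')&\leq\dim N'-\dim N\qquad\text{if }N\subseteq N',\label{eq:g1}\\
g(N+N')+g(N\cap N')&\leq g(N)+g(N').\label{eq:g2}
\end{align}
For~\eqref{eq:g1}, the value of $Z_N$ leaves $O(1)$ possibilities for $Z_{N'}$, and the value of $Z_{N'}$ leaves $O(R^{\dim N'-\dim N})$ possibilities for $Z_N$. For~\eqref{eq:g2}, use Shannon's inequality
\[
H(Z_{N+N'})+H(Z_N,Z_{N'})\leq H(Z_N,Z_{N+N'})+H(Z_{N'},Z_{N+N'}).
\]
Each of $Z_N$ and $Z_{N'}$ leaves $O(1)$ possibilities for $Z_{N+N'}$, and together they leave $O(1)$ possibilities for $Z_{N\cap N'}$. All the implied constants are independent of $R$.

For $N\in\{\{0\},N_1,\dots,N_r\}$ and $t\in[0,1]$, put
\[
m_N(t)=\inf\{g(Y)+t(\dim Y-\dim N):Y\in\mathcal L,\ N\subseteq Y\subseteq X+N\}.
\]
By~\eqref{eq:g1}, $m_N(0)=0$ and $m_N(1)=g(N)$. Grouping the $Y$ by dimension expresses $m_N$ as the minimum of finitely many affine functions with distinct slopes. Hence, for all but finitely many $t$, there is $\gamma>0$ such that, for each $N$, every $Y$ within $2\gamma$ of the infimum satisfies $\dim Y-\dim N=m_N'(t)$.

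Fix such a $t$. Choose $W$ within $\gamma$ of the infimum $m_{\{0\}}(t)$ and, for a given $\nu$, choose $Y$ within $\gamma$ of the infimum $m_{N_\nu}(t)$. The function $f=g+t\dim$ satisfies~\eqref{eq:g2}. Since $Y\cap W\subseteq X$,
\[
f(Y+W)\leq f(Y)+f(W)-f(Y\cap W)\leq f(Y)+\gamma .
\]
So $Y+W$ is within $2\gamma$ of the infimum $m_{N_\nu}(t)$, and
\[
m_{N_\nu}'(t)=\dim(Y+W)-\dim N_\nu\geq\dim\pi_{N_\nu}W .
\]
Since $m_{\{0\}}'(t)=\dim W$, the hypothesis gives $m_{\{0\}}'(t)-\sum_\nu q_\nu m_{N_\nu}'(t)\leq\Psi$. Integration over $[0,1]$ yields $g(\{0\})-\sum_\nu q_\nu g(N_\nu)\leq\Psi$. For a sequence of counterexamples, however, the left side is at least $\Psi+\eta$.
\end{proof}

\section{Entropy Lower Bounds}\label{sec:lower}

We now bound the volume of the initial states that one control can serve. Fix a large $T$ and a control $u$. Put $\rho=e^{-\alpha T}$ and
\[
F=\{e^{AT}x: x\in K,\ \xi(x,u,\cdot)\text{ is exponentially recurrent up to time }T\}.
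\]
A \emph{cell} is a set on which $\lfloor z/\rho\rfloor$ is constant. Let $\mathcal N(T)$ be the maximum over $u$ of the number of cells that meet $F$.

Split $\R^n$ into $X_0$ and the sum of the remaining generalized eigenspaces. The states $x\in K$ with $e^{AT}x$ in a given cell have bounded second components. Their first components lie in a subset of $X_0$ of volume at most $C\rho^{\dim X_0}/\det(e^{AT}|_{X_0})=Ce^{-\Sigma T}$. Thus, for any target and any $K$ of positive volume,
\begin{equation}\label{eq:vol}
r_\rec(T)\geq\frac{e^{\Sigma T}}{C\,\mathcal N(T)} .
\end{equation}
We will also use the variation of constants formula in the form
\begin{equation}\label{eq:y}
e^{As}\xi(x,u,T-s)=e^{AT}x-y(s),\qquad y(s)=-\int_s^Te^{Ar}Bu(T-r)\,dr .
\end{equation}

With $M$ and $\ell$ from Lemma~\ref{lem:avg}, set $\tau_0=\ell/(2M)$. It depends only on $A$, $B$, and $\alpha$, and it is infinite if the spectrum of $A$ is real.

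\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{ass}, $h_\rec\geq(\Sigma-\alpha)/\ln2$. If in addition $\tau<\tau_0$, then $h_\rec\geq(\Sigma-\sigma)/\ln2$.
\end{theorem}

\begin{proof}
The constants $C$ in this proof do not depend on $T$, on $u$, or on the parameters $\eta$ and $R$ introduced below.

\emph{Step 1: each window covers $F$ by few slabs.} Let $J_i=[(2i-1)\tau,2i\tau]$ for $1\leq i\leq M$. These intervals are disjoint. By~\eqref{eq:y} and recurrence in the window $T-J_i$, we can choose, for each $z\in F$, a time $s_i(z)\in J_i$ with
\[
\|z-y(s_i(z))\|\leq C\rho .
\]
For $0\leq j<k$, define the label $S_{ij}(z)=\lfloor s_i(z)/\rho^{1/(j+1)}\rfloor$. It takes at most $Ce^{\alpha T/(j+1)}$ values. We have
\[
y(s')-y(s)=e^{As}\int_0^{s'-s}e^{Ar}Bu(T-s-r)\,dr .
\]
The first $j$ Taylor terms of $e^{Ar}B$ have their images in $V_j$. For $s,s'\in J_i$, this difference therefore lies within $C|s'-s|^{j+1}$ of $e^{As}V_j$. So $S_{ij}(z)=S_{ij}(z')$ implies $\dist(z-z',e^{As_i(z)}V_j)\leq C\rho$, and hence
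\begin{equation}\label{eq:slab}
\dist(z-z',e^{As^*}V_j)\leq C\rho+C\,|s_i(z)-s^*|\,\|z-z'\|\qquad\text{for all }s^*\in J_i .
\end{equation}
The case $i=1$, $j=0$ shows that $\mathcal N(T)\leq Ce^{\alpha T}$. With~\eqref{eq:vol}, this proves the first claim.

\emph{Step 2: fixing the directions.} Now let $\tau<\tau_0$ and $\eta>0$. Given $s^*\in J_1\times\dots\times J_M$, put $N_{ij}=e^{As_i^*}V_j$. Then $\dim\pi_{N_{ij}}W=d_j(e^{-As_i^*}W)$. By Lemma~\ref{lem:avg}, the hypothesis of Lemma~\ref{lem:one} holds for these subspaces with weights $p_j/M$, with $X=X_\theta$, and with $\Psi=\Phi(X_\theta)$. Choose an integer $R=R(s^*)\geq e^{1/\eta}$ for which its conclusion holds for each of the finitely many $X_\theta$.

Finitely many of the open boxes $\{s:\max_i|s_i-s_i^*|<1/R(s^*)\}$ cover $J_1\times\dots\times J_M$, and this cover does not depend on $T$ or $u$. Fix one of these boxes. Let $F'\subseteq F$ be a nonempty set with at most one point in each cell, such that $(s_1(z),\dots,s_M(z))$ lies in the box for every $z\in F'$. It suffices to show that, for large $T$,
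\begin{equation}\label{eq:goal}
\ln|F'|\leq(\sigma+C\eta)T+C\ln R .
\end{equation}
Indeed, summing over the boxes and then letting $\eta\to0$ gives $\limsup_T T^{-1}\ln\mathcal N(T)\leq\sigma$, and~\eqref{eq:vol} finishes the proof.

\emph{Step 3: splitting into scales.} Let $Z$ be uniform on $F'$, and write $S_{ij}=S_{ij}(Z)$. Put $\rho_l=\rho R^l$ and $Z_l=\lfloor Z/\rho_l\rfloor$, so that $Z_{l+1}$ is a function of $Z_l$. Let $l^*$ be the least integer with $\rho_{l^*}\geq e^{\|A\|T}$. Then $H(Z_{l^*})\leq C$, and $l^*\leq C\eta T+1$ because $\ln R\geq1/\eta$. Also,
\begin{equation}\label{eq:chain}
\ln|F'|=H(Z_0)\leq\sum_{l<l^*}H(Z_l\mid Z_{l+1})+C .
\end{equation}

For $x\in K$ and $T\geq1$, the component of $e^{AT}x$ in the generalized eigenspaces outside $X_\theta$ has norm at most $CT^ne^{(\theta-\alpha)T}$, uniformly in $\theta\in\R$. Put $\theta_l=(l\ln R)/T-\eta$. For large $T$, it follows that $\dist(Z,X_{\theta_l})\leq\rho_l$ for every $l$. Thus, conditionally on each value of $Z_{l+1}$, Lemma~\ref{lem:one} applies to $Z_l$ with $X=X_{\theta_l}$. Writing $Y_{ijl}=\lfloor\pi_{N_{ij}}Z_l\rfloor$ and averaging, we obtain
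\begin{equation}\label{eq:scale}
H(Z_l\mid Z_{l+1})\leq\sum_{i,j}\frac{p_j}{M}H(Y_{ijl}\mid Z_{l+1})+(\Phi(X_{\theta_l})+\eta)\ln R .
\end{equation}

\emph{Step 4: summing over scales.} Suppose that $z,z'\in F'$ have the same values of $Z_{l+1}$ and $S_{ij}$. By~\eqref{eq:slab},
\[
\|\pi_{N_{ij}}(z-z')\|\leq C\rho+C\rho_{l+1}/R\leq C\rho_l .
\]
Hence $H(Y_{ijl}\mid Z_{l+1},S_{ij})\leq C$. Since $Y_{ijl}$ is a function of $Z_l$,
\[
H(Y_{ijl}\mid Z_{l+1})\leq I(Z_l;S_{ij}\mid Z_{l+1})+C=H(S_{ij}\mid Z_{l+1})-H(S_{ij}\mid Z_l)+C .
\]
The sum over $l$ telescopes:
\[
\sum_{l<l^*}H(Y_{ijl}\mid Z_{l+1})\leq H(S_{ij})+Cl^*\leq\frac{\alpha T}{j+1}+C\eta T+C .
\]
Since $\Phi(X_\theta)$ is nonincreasing and at most $n$, and $l^*\ln R\leq CT+\ln R$, we also have
\[
\sum_{l<l^*}(\Phi(X_{\theta_l})+\eta)\ln R\leq T\int_0^\infty\Phi(X_\theta)\,d\theta+C\eta T+(n+\eta)\ln R .
\]
We may assume that $\eta\leq1$. Substituting these two bounds into~\eqref{eq:chain} and~\eqref{eq:scale}, and using~\eqref{eq:dual}, gives~\eqref{eq:goal}.
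\end{proof}

\section{Algorithm for Enforcing Exponential Recurrence}\label{sec:alg}

The algorithm uses the channel to confine the state to a shrinking box, which may be exponentially wider than the required accuracy. Between transmissions, it searches that box in open loop.

\subsection{Search controls}

The box at time $t$ will have width of order $e^{(a_i-\alpha)t}$ along the $i$th vector of the following basis.

\begin{lemma}[Weights]\label{lem:weights}
For each $\eta>0$, there are a basis of unit vectors $e_1,\dots,e_n$ and numbers $a_1,\dots,a_n\geq0$ with $\sum_ia_i>\sigma-\eta$ such that:
\begin{enumerate}
\item[(a)] each $V_j$ is spanned by a final segment of the basis;
\item[(b)] for each $a>0$, the span of $\{e_i:a_i\geq a\}$ is invariant and contained in $X_a$;
\item[(c)] $\sum_{i:\,e_i\notin V_j}a_i<\alpha/(j+1)$ for $0\leq j<k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an optimal profile and a small $\gamma\in(0,1)$. For $1\leq l\leq\lceil\mu_1/\gamma\rceil$, let $W^l$ be the value of the profile on $((l-1)\gamma,l\gamma]$ if it is constant there, and $\{0\}$ otherwise. Then
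\[
W^l\subseteq X_{l\gamma},\qquad\gamma\sum_ld_j(W^l)\leq\frac\alpha{j+1},
\]
and $\gamma\sum_l\dim W^l\to\sigma$ as $\gamma\to0$.

Whenever $l<l'$ and $W^{l'}\not\subseteq W^l$, replace the pair $(W^l,W^{l'})$ by $(W^l+W^{l'},W^l\cap W^{l'})$. This preserves invariance, the inclusions, and $\sum_l\dim W^l$. By~\eqref{eq:submod}, it preserves the inequalities. It strictly decreases the integer $\sum_ll\dim W^l$, so we end with $W^1\supseteq W^2\supseteq\cdots$.

Any two chains of subspaces admit a basis such that each member of either chain is spanned by basis vectors. Choose one for $(W^l)$ and $(V_j)$, order it to satisfy (a), and put $a_i=(1-\gamma)\gamma\,|\{l:e_i\in W^l\}|$. The span in (b) is either $\{0\}$ or some $W^l$ with $l\gamma\geq a$. The sum in (c) equals $(1-\gamma)\gamma\sum_ld_j(W^l)$. All claims follow for small $\gamma$.
\end{proof}

In the rest of this section, coordinates refer to this basis. Define
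\[
G_t=\operatorname{diag}(e^{(\alpha-a_i)t}),\qquad |x|_t=\|G_tx\|_\infty .
\]
By (c) with $j=0$, each $a_i$ is less than $\alpha$, so the box $\{|x|_t\leq1\}$ shrinks to the origin. The matrix $G_tAG_t^{-1}$ has entries $A_{il}e^{(a_l-a_i)t}$, and by (b), $A_{il}=0$ unless $a_i\geq a_l$. Hence the operator norm of $A$ with respect to $|\cdot|_t$ is bounded by a constant $\Lambda$ for all $t\geq0$. Fix $\Delta\in(0,\tau/3]$ with $e^{\Lambda\Delta}\leq6/5$.

\begin{lemma}[Search Lemma]\label{lem:search}
There is $c_1>0$ such that, for all large $t$, there is an admissible control $v_t$ on $[0,\Delta]$ with $\xi(0,v_t,\Delta)=0$ and
\[
\min_{0\leq s\leq\Delta}\|\xi(x,v_t,s)\|\leq\eps e^{-\alpha t}\qquad\text{whenever }|x|_t\leq c_1 .
\]
\end{lemma}

\begin{proof}
Put $\rho=e^{-\alpha t}$. We construct a control with values in $U_0$ that returns $0$ to $0$ and, for each $x$ with $|x|_t\leq1$, at some time makes all coordinates at most $2\rho$ in absolute value. By linearity, multiplying it by $c_1=\min\{1,\eps/(2n)\}$ proves the lemma.

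\emph{The control.} Let $g_i=\lceil3e^{a_it}\rceil$ and $N_i=\prod_{l\leq i}(2g_l+1)$. List the grid $\rho\prod_i\{-g_i,\dots,g_i\}$ as $z_1,z_2,\dots$ in serpentine order, with the first coordinate varying most slowly. This order has three properties. Consecutive points differ by $\pm\rho e_i$ for some $i$. The points with given first $i$ coordinates are consecutive, and we call them an \emph{$i$-block}. Within an $(i-1)$-block, the $i$th coordinate runs from one of its extreme values to the other.

Put $z_0=0$ and $\Delta'=\Delta/(n+2)$. In step $\nu$, we apply a control that would steer $0$ to $z_\nu-z_{\nu-1}$. The first step lasts $\Delta'$, which suffices for large $t$ because $z_1\to0$. Each later step along $e_i$ lasts $\Delta'/N_i$. To see that this suffices, let $e_i\in V_{j+1}\setminus V_j$. By (a), none of $e_1,\dots,e_i$ lies in $V_j$. Since $N_i\leq9^n\exp(t\sum_{l\leq i}a_l)$, property (c) gives $\rho\,(\Delta'/N_i)^{-(j+1)}\to0$, and Lemma~\ref{lem:reach} applies.

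There are fewer than $N_i$ steps along $e_i$, so all the steps take at most $(n+1)\Delta'$ in total. An $i$-block contains fewer than $N_l/N_i$ steps along $e_l$ for each $l>i$, so it lasts at most $\Delta/N_i$.

\emph{The drift.} Let $|x|_t\leq1$, let $x_\nu$ be the state after step $\nu$, with $x_0=x$, and put $w_\nu=x_\nu-z_\nu$. If step $\nu$ lasts $\delta$, then
\[
w_\nu-w_{\nu-1}=(e^{A\delta}-\mathrm{Id})(w_{\nu-1}+z_{\nu-1}).
\]
As $|z_{\nu-1}|_t\leq4$, we get $|w_\nu|_t+4\leq e^{\Lambda\delta}(|w_{\nu-1}|_t+4)$, and so $|w_\nu|_t+4\leq5e^{\Lambda\Delta}\leq6$. Consequently,
\[
|w_\nu|_t\leq2,\qquad|w_\nu-w_{\nu-1}|_t\leq6(e^{\Lambda\delta}-1)\leq8\Lambda\delta .
\]
Over steps of total duration at most $\Delta/N_i$, the $i$th coordinate of $w_\nu$ therefore changes by at most
\begin{equation}\label{eq:drift}
8\Lambda\Delta\,\rho\,e^{a_it}/N_i\leq\rho .
\end{equation}
For $x=0$, the state after the last step satisfies $|x_\nu|_t\leq6$, so it tends to $0$ as $t\to\infty$. We use a further time $\Delta'$ to steer that state to $0$, and then apply the zero control until time $\Delta$.

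\emph{The visit.} We show by induction on $i$ that there is an $i$-block on which the first $i$ coordinates of $x_\nu$ are at most $2\rho$ in absolute value. For $i=0$, take the whole list. Given such an $(i-1)$-block, the $i$th coordinate of $z_\nu$ runs between $-g_i\rho$ and $g_i\rho$ on it, while that of $w_\nu$ has absolute value at most $2e^{a_it}\rho<g_i\rho$. So the $i$th coordinate of $x_\nu$ changes sign. Each step in the block lasts at most $\Delta/N_i$, so by~\eqref{eq:drift} this coordinate changes by at most $2\rho$ per step. It thus has absolute value at most $\rho$ for some $\nu$. By~\eqref{eq:drift} again, its absolute value is at most $2\rho$ on the whole $i$-block containing $z_\nu$. The case $i=n$ gives the required visit.
\end{proof}

\subsection{Algorithm description}

Time is divided into rounds of length $D=P\Delta$, where $P\geq2$ is an integer. We first construct the codebook for one round.

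As $t\to\infty$, the matrix $G_tAG_t^{-1}$ tends to the matrix $\bar A$ that keeps only the entries $A_{il}$ with $a_i=a_l$. This matrix commutes with $\operatorname{diag}(a_i)$, so
\[
G_{t+D}\,e^{AD}\,G_t^{-1}\longrightarrow e^{\tilde AD},\qquad\tilde A=\bar A+\operatorname{diag}(\alpha-a_i).
\]
When the coordinates are grouped by weight, $A$ is block triangular, so $\bar A$ has the same eigenvalues as $A$. By (b), those in a block of weight $a>0$ satisfy $\re\lambda+\alpha>a$. Hence the positive real parts of the eigenvalues of $\tilde A$ add up to $\Sigma-\sum_ia_i$. Decomposing into generalized eigenspaces, we find that the $1$-neighborhood of $e^{\tilde AD}[-1,1]^n$ meets at most
\[
\Gamma=CD^{n^2}\exp\Big(D\Big(\Sigma-\sum_ia_i\Big)\Big)
\]
cubes of the unit grid, for $D\geq1$. Fix $P$ so large that $\lceil\log\Gamma\rceil/D\leq(\Sigma-\sigma+2\eta)/\ln2$, and fix $0<c\leq\frac12c_1e^{-(\alpha+\Lambda)D}$.

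For large $t$, the image of $[-1,1]^n$ under $G_{t+D}e^{AD}G_t^{-1}$ lies in that neighborhood. For each cube that it meets, choose a point of $[-1,1]^n$ that is mapped into the cube, and multiply this point by $cG_t^{-1}$. This yields a codebook $\mathcal C_t\subseteq\{|x|_t\leq c\}$ of size at most $\Gamma$, such that each $x$ with $|x|_t\leq c$ has some $\hat x\in\mathcal C_t$ with
\begin{equation}\label{eq:code}
|e^{AD}(x-\hat x)|_{t+D}\leq c .
\end{equation}

Choose $t_0\geq\tau$ so large that, for $t\geq t_0$, both $\mathcal C_t$ and $v_t$ exist and every point of $\mathcal C_t$ can be steered to $0$ in time $\Delta$. By Assumption~\ref{ass}, each $x\in K$ has a control that reaches $0$ by time $\tau$ and vanishes afterwards. Applied to a state $x'$, it gives the state $e^{At}(x'-x)$ for $t\geq\tau$. By compactness, there is a finite list of \emph{initial controls} such that, for every initial state in $K$, one of them ensures
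\begin{equation}\label{eq:init}
\|x(t)\|\leq\eps e^{-\alpha t_0}\ \text{ for }t\in[\tau,t_0],\qquad|x(t_0)|_{t_0}\leq c .
\end{equation}

\begin{algorithm}[ht]
\caption{Quantization with open-loop search}\label{alg}
\begin{algorithmic}[1]
\State Sensor: at time $0$, send the index of an initial control that ensures~\eqref{eq:init}.
\State Controller: apply that control on $[0,t_0)$.
\For{$t=t_0,\ t_0+D,\ t_0+2D,\dots$}
\State Sensor: measure $x=x(t)$ and send the index of some $\hat x\in\mathcal C_t$ that satisfies~\eqref{eq:code}.
\State Controller: on $[t,t+\Delta)$, apply a control that would steer $\hat x$ to $0$.
\For{$l=1,\dots,P-1$}
\State Controller: on $[t+l\Delta,t+(l+1)\Delta)$, apply the search control $v_{t+l\Delta}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm guarantees}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} makes every trajectory from $K$ exponentially recurrent, at an average bit rate of at most $(\Sigma-\sigma+2\eta)/\ln2$. Hence $b_\rec\leq(\Sigma-\sigma)/\ln2$.
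\end{theorem}

\begin{proof}
Suppose that a round starts at time $t$ in a state $x$ with $|x|_t\leq c$, as the first round does. The first control of the round cancels $\hat x$, and each search control returns $0$ to $0$. By linearity,
\[
x(t+l\Delta)=e^{Al\Delta}(x-\hat x)\qquad\text{for }1\leq l\leq P .
\]
For $l=P$, inequality~\eqref{eq:code} shows that the next round also starts in its box. For every such $l$,
\[
|x(t+l\Delta)|_{t+l\Delta}\leq2c\,e^{(\alpha+\Lambda)D}\leq c_1 .
\]
By Lemma~\ref{lem:search}, a search that starts at time $t'$ thus brings the state within $\eps e^{-\alpha t'}$ of the origin.

A window that starts at or after $t_0$ contains two consecutive slots of length $\Delta$, since $\tau\geq3\Delta$. At least one of them is a search. A window that starts before $t_0$ meets $[\tau,t_0]$ and is covered by~\eqref{eq:init}. Finally, each round uses $\lceil\log\Gamma\rceil$ bits, and the initial message does not affect the average rate.
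\end{proof}

\begin{remark}\label{rem:stab}
Taking all $a_i=0$ and omitting the searches gives the usual quantized stabilizer, at a bit rate arbitrarily close to $\Sigma/\ln2$. Starting from $|x(t_0)|_{t_0}\leq c$, it keeps both the state and the control below $Cce^{-\alpha t}$ for all $t\geq t_0$, with $C$ independent of $c$.
\end{remark}

\section{Entropy and Minimal Data Rates}\label{sec:rates}

The two bounds meet, which gives the main result.

\begin{theorem}[Minimal bit rate]\label{thm:main}
Let the controllable system~\eqref{eq:sys} satisfy Assumption~\ref{ass}. Suppose that the spectrum of $A$ is real, or that $\tau<\tau_0(A,B,\alpha)$. Then
\[
h_\rec=b_\rec=\frac1{\ln2}\Big(\sum_{i=1}^n(\re\lambda_i+\alpha)^+-\sigma\Big),
\]
where $\sigma$ is the search exponent~\eqref{eq:primal}. In particular, under these hypotheses the rate does not depend on $\eps$, $\tau$, $U$, or $K$.
\end{theorem}

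\begin{proof}
Combine~\eqref{eq:hb} with Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

For a single input, the linear program can be solved explicitly. Recurrence at rate $\alpha$ then costs as much as stabilization at a reduced rate $\alpha-\vartheta^*$.

\begin{corollary}[Single input]\label{cor:single}
Suppose that $m=1$. Let $\vartheta^*$ be the largest $\vartheta\in[0,\mu_1]$ such that
\begin{equation}\label{eq:water}
\sum_{i=1}^r\min\{\vartheta,\mu_i\}\leq\frac\alpha{n-r+1}\qquad\text{for }r=1,\dots,n .
\end{equation}
Then $\sigma=\sum_i\min\{\vartheta^*,\mu_i\}$. Under the hypotheses of Theorem~\ref{thm:main},
\[
b_\rec=\frac1{\ln2}\sum_{i=1}^n(\re\lambda_i+\alpha-\vartheta^*)^+ .
\]
\end{corollary}

\begin{proof}
The map $g\mapsto g(A)B$ identifies the polynomials of degree less than $n$ with $\R^n$, and those of degree less than $j$ with $V_j$. An invariant subspace $W$ corresponds to the multiples of a divisor of the characteristic polynomial, of degree $n-\dim W$. Hence $d_j(W)=\min\{\dim W,n-j\}$.

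Take a feasible profile, and write $w(\theta)=\dim W_\theta$ and $\chi(\theta)=\dim X_\theta$. With $r=n-j$, the constraints read $\int\min\{w,r\}\leq\alpha/(n-r+1)$. Choose $\vartheta\in[0,\mu_1]$ with $\int_0^\vartheta\chi=\int w$. The function $w-\chi\mathbf 1_{(0,\vartheta)}$ has integral zero, is nonpositive before $\vartheta$, and is nonnegative after it. The function $f=\min\{1,r/\chi\}$ is nondecreasing on $(0,\mu_1)$. Therefore
\[
\int\min\{w,r\}\;\geq\;\int fw\;\geq\;\int_0^\vartheta f\chi\;=\;\int_0^\vartheta\min\{\chi,r\}\;=\;\sum_{i=1}^r\min\{\vartheta,\mu_i\}.
\]
So the profile that equals $X_\theta$ before $\vartheta$ and $\{0\}$ afterwards is feasible and has the same value. Among profiles of this form, feasibility is~\eqref{eq:water}, and $\vartheta^*$ is optimal.
\end{proof}

\begin{corollary}[Range of the saving]\label{cor:range}
Suppose that $\re\lambda_i\geq0$ for all $i$, so that $\Sigma=\operatorname{tr}A+n\alpha$. Put $\kappa_n=\lfloor(n+1)^2/4\rfloor$. Then
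\[
n\alpha/\kappa_n\leq\sigma\leq\alpha .
\]
The left inequality is an equality if $m=1$, and the right one if $B$ has rank $n$.
\end{corollary}

\begin{proof}
The upper bound is the constraint $j=0$. We have $X_\theta=\R^n$ for $\theta<\alpha$, and $d_j(\R^n)\leq n-j$, and $\max_j(j+1)(n-j)=\kappa_n$. So the profile that equals $\R^n$ on $(0,\alpha/\kappa_n)$ and $\{0\}$ afterwards is feasible. If $m=1$, then at $\vartheta=\alpha/\kappa_n$ condition~\eqref{eq:water} holds with equality for $r=\lceil n/2\rceil$, so $\vartheta^*=\alpha/\kappa_n$. If $B$ has rank $n$, then $k=1$, and we can take $W_\theta=\R^n$ on $(0,\alpha/n)$.
\end{proof}

\begin{example}[Chains of integrators]
Consider $y^{(n)}=u$ with $|u|\leq1$, under Assumption~\ref{ass}. For every deadline,
\[
b_\rec=\Big(n-\frac n{\kappa_n}\Big)\frac{\alpha}{\ln2}.
\]
The coefficient equals $0,\,1,\,9/4,\,10/3,\,40/9$ for $n=1,\dots,5$. With the same $A$ and full actuation, it would be $n-1$. The double integrator is the system used as an example in~\cite{SM}, with $L=1$. For it, $n(L+\alpha)=2+2\alpha$ and $\Sigma=2\alpha$, whereas recurrence to the origin has $b_\rec\ln2=\alpha$.
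\end{example}

The next example shows that the condition on the spectrum or the deadline cannot be removed from Theorem~\ref{thm:main}. If the flow is periodic, the same curved set can be searched again in every period.

\begin{example}[Resonance]\label{ex:resonance}
Consider $y'''+y'=u$ with $|u|\leq1$, under Assumption~\ref{ass}. The eigenvalues are $0$ and $\pm\mathrm i$, and $e^{2\pi A}=\mathrm{Id}$. We claim that
\[
h_\rec=b_\rec=\begin{cases}\frac94\,\alpha/\ln2&\text{if }\tau<\tau_0,\\[2pt] 2\alpha/\ln2&\text{if }\tau\geq2\pi .\end{cases}
\]
The first case follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:range}. In the second, the lower bound is the first part of Theorem~\ref{thm:lower}, so we only need an algorithm.

By controllability and scaling, there is a $2\pi$-periodic control $v$ with $|v|\leq1/2$ that equals a nonzero constant near time $0$, and whose trajectory $\zeta$ with $\zeta(0)=0$ is $2\pi$-periodic. The curve $\gamma(s)=-e^{-As}\zeta(s)$ is smooth near $s=0$, and $\gamma'(0)$ is a nonzero multiple of $B$. By the inverse function theorem, every small $x$ can be written as $\gamma(s_0)+w$, where $|s_0|<1$ and $w$ is a small vector in the plane $B^\perp$.

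Fix a large $D\in2\pi\mathbb N$ and a small $c>0$. An initial message as in~\eqref{eq:init} handles the windows that start before some $t_0\in2\pi\mathbb N$. It can also ensure that $x(t_0)=\gamma(s_0)+w$, where both coordinates of $w$ in an orthonormal basis of $B^\perp$ are at most $ce^{-\alpha t_0}$ in absolute value. From then on, apply $v$. The state is
\[
x(t)=\zeta(t)+e^{At}(\gamma(s_0)+w),
\]
and it equals $e^{As_0}w$ at the times in $s_0+2\pi\mathbb Z$. Every window contains such a time.

At each time $t=t_0+lD$, the sensor divides the square of possible values of $w$ into $\lceil e^{\alpha D}\rceil^2$ equal squares and names the one that contains $w$. During $[t+1,t+2]$, which avoids $s_0+2\pi\mathbb Z$, the controller adds a small control that subtracts the center of that square from $w$. The coordinates of the new $w$ are at most $ce^{-\alpha(t+D)}$ in absolute value. For small $c$, the trajectory is therefore exponentially recurrent. The bit rate tends to $2\alpha/\ln2$ as $D\to\infty$.
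\end{example}

\section{A Target for Which Recurrence Saves Nothing}\label{sec:worst}

The search requires the system to linger near the target. We now construct a target at which this is impossible. Here the initial set is the target itself, as in~\cite{SM}. Following that paper, we call $Q$ \emph{controlled $\tau$-recurrent} if each of its states has a trajectory that meets $Q$ in every window of length $\tau$. For $\lambda>0$, consider
\begin{equation}\label{eq:jordan}
\dot x_i=\lambda x_i+x_{i+1}\quad(i<n),\qquad\dot x_n=\lambda x_n+u .
\end{equation}
For any $L>\lambda$, this vector field is $L$-Lipschitz in the norm $\max_i|x_i|/(L-\lambda)^i$.

\begin{theorem}\label{thm:worst}
Let $n\geq3$ and $\lambda,\tau>0$. For system~\eqref{eq:jordan}, there are a compact interval $U$ with $0$ in its interior and a compact set $Q$ with the following properties.
\begin{enumerate}
\item The set $Q$ is controlled $(\tau/2)$-recurrent, and every state in a neighborhood of $Q$ can be steered into $Q$ within time $\tau/2$.
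\item With $K=Q$ and deadline $\tau$, we have $h_\rec=b_\rec=n(\lambda+\alpha)/\ln2$ for all $\eps,\alpha>0$.
\end{enumerate}
\end{theorem}

Letting $\lambda\uparrow L$, we see that for $n\geq3$ and targets with the first property, no bound in terms of $n$, $L$, and $\alpha$ alone can be smaller than $n(L+\alpha)/\ln2$.

\begin{proof}
Here $e_1,\dots,e_n$ is the standard basis, so $V_2=\operatorname{span}\{e_{n-1},e_n\}$.

\emph{Step 1: the target.} Let $x^*$ be the state that $u\equiv1$ steers to $0$ in time $t_*$. As $t_*\to0$, we have $x^*_n\sim-t_*$ and $x^*_{n-1}\sim t_*^2/2$. Put
\[
O=\{x:0<x_{n-1}<t_*^2,\ x_n<-t_*/2\},\qquad a=e^{-2\lambda\tau}t_*/4 .
\]
Fix $t_*\leq\tau/4$ so small that $x^*\in O$ and $\lambda t_*^2\leq a/2$. Let $U=[-a/(2\tau),1]$.

Let $\Omega$ be an open neighborhood of $0$ in which any two states can be joined in time $\tau/4$ by a control with values in $\frac12U_0$. Let $K_0\subset O$ be a closed ball around $x^*$ that $u\equiv1$ carries into $\Omega$ in time $t_*$. Choose $\beta>0$ so small that $q=\beta A^{-1}e_{n-1}\in\Omega$, and note that $q_n=0$. Set
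\[
Q=K_0\cup\{q\}.
\]
Every state near $Q$ can reach $q$ within time $\tau/2$ and then repeat a loop through $q$ of period $\tau/4$, with controls in $\frac12U_0$ along the loop. This proves the first property.

It also gives $b_\rec\leq\Sigma/\ln2=n(\lambda+\alpha)/\ln2$. An initial message selects one of finitely many such reference trajectories, starting so close to the true state that the deviation is as small as we wish on $[0,t_0]$. After time $t_0$, we apply Remark~\ref{rem:stab} to the deviation.

\emph{Step 2: late visits are visits to $q$.} Let $x(\cdot)$ be exponentially recurrent up to time $T$, and suppose that $x(t')\in O$ for some $t'\leq T$. For $s\geq0$ in $[t'-2\tau,t']$,
\begin{equation}\label{eq:back}
x_n(s)=e^{-\lambda(t'-s)}x_n(t')-\int_s^{t'}e^{-\lambda(r-s)}u(r)\,dr\leq-2a+a=-a .
\end{equation}
Choose $t_1\geq0$ such that $\eps e^{-\alpha t_1}<a$ and the closed $\eps e^{-\alpha t_1}$-neighborhood of $K_0$ lies in $O$. If $t'\geq t_1+2\tau$, then by~\eqref{eq:back} the visit in the window $[t'-2\tau,t'-\tau]$ cannot be near $q$. It therefore lies in $O$.

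Repeating this argument, we find $t''\leq t'$ with $t''<t_1+2\tau$, such that $x(t'')\in O$ and $x_n\leq-a$ on $[t'',t']$. On this interval, $\dot x_{n-1}\leq-a/2$ whenever $x_{n-1}\leq t_*^2$. Since $x_{n-1}$ starts below $t_*^2$ and ends above $0$, we get $t'-t''\leq2t_*^2/a$. So $t'$ is bounded independently of $T$ and of the trajectory, and all later visits are near $q$.

\emph{Step 3: three visits determine the state.} We use the notation of Section~\ref{sec:lower}, with $T$ large. By Step~2 and~\eqref{eq:y}, each $z\in F$ has times $s_i(z)\in J_i$, for $i=1,2,3$, with
\[
\|z-\tilde y(s_i(z))\|\leq C\rho,\qquad\text{where }\ \tilde y(s)=y(s)+e^{As}q .
\]
Here $\tilde y'(s)=e^{As}(\beta e_{n-1}+u(T-s)e_n)$. Suppose that $z,z'\in F$ satisfy $|s_i(z')-s_i(z)|\leq\delta$ for all three $i$. With $s_i=s_i(z)$ and $g=s_i(z')-s_i$, we obtain
\[
e^{-As_i}(z'-z)=\beta g\,e_{n-1}+\omega e_n+O(g^2+\rho)
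\]
for some $\omega\in\R$. For small $\delta$, the coordinate $n-1$ gives $|g|\leq C(\|z'-z\|+\rho)$. Hence, with $C$ independent of $\delta$,
\begin{equation}\label{eq:three}
\dist(z'-z,e^{As_i}V_2)\leq C\delta\|z'-z\|+C\rho\qquad(i=1,2,3).
\end{equation}

These three planes have trivial intersection. Indeed, if $e^{-As}v\in V_2$, then its coordinate $n-2$ vanishes, that is, $v_{n-2}-sv_{n-1}+s^2v_n/2=0$. Three distinct roots force $v_{n-1}=v_n=0$. Then $e^{-As}v$ lies in $V_2$ and its last two coordinates vanish, so $v=0$. By compactness of $J_1\times J_2\times J_3$, we have $\|v\|\leq C\sum_i\dist(v,e^{As_i}V_2)$ uniformly.

For a small fixed $\delta$, inequality~\eqref{eq:three} now gives $\|z'-z\|\leq C\rho$. Dividing each $J_i$ into intervals of length at most $\delta$, we conclude that $\mathcal N(T)$ is bounded. By~\eqref{eq:vol}, $h_\rec\geq\Sigma/\ln2$.
\end{proof}

\begin{remark}
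Taking $q=0$ in this construction realizes the formula of Section~\ref{sec:rates} with $K=Q$. Step~2 is unchanged, and the proof of Theorem~\ref{thm:lower} uses only windows inside $[T-2M\tau,T]$. Thus $h_\rec=b_\rec=(n\lambda+n\alpha-n\alpha/\kappa_n)/\ln2$ for $Q=K_0\cup\{0\}$. An arbitrarily small displacement of the isolated point removes the whole saving.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

For controllable linear systems under Assumption~\ref{ass}, with real spectrum or a short deadline, the entropy and the minimal bit rate of exponential recurrence coincide and equal $(\Sigma-\sigma)/\ln2$. The saving $\sigma$ over stabilization is at most $\alpha$. For a single input and no stable eigenvalues, it is about $4\alpha/n$. For other targets in dimension at least three, the saving can vanish, and the rate of Sibai and Mallada is the supremum of the minimal rates in the family of Theorem~\ref{thm:worst}.

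For nonreal spectrum and long deadlines, we have shown in general only that both quantities lie between $(\Sigma-\alpha)/\ln2$ and $(\Sigma-\sigma)/\ln2$. Example~\ref{ex:resonance} attains both ends, and we do not know how its rate varies for intermediate deadlines. It also remains open whether Theorem~\ref{thm:worst} has an analogue in the plane, and what replaces the search exponent at an equilibrium of a nonlinear system.

\end{document}
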